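# A Short Convergence Proof for a Corrected Inertial Method for Variational-like Inequalities with Multivalued Mappings in a Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Farid and Aldosary stated a strong convergence theorem for an inertial method in a two-uniformly convex, uniformly smooth Banach space. The method seeks a common solution of a generalized mixed variational-like inequality, a variational inequality, and finitely many multivalued fixed point problems. We show that the theorem is false as printed, and we give a short proof of a corrected version. The correction anchors one step at the initial point, requires the trifunction to be monotone, and bounds the step sizes and weights. Examples show that none of these changes can be omitted. We also measure the inertial term in the dual norm, which changes nothing in a Hilbert space. The proof rests on the three-point identity and weak lower semicontinuity, and it does not use Maingé's subsequence lemma.

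**Keywords:** variational-like inequality; relatively nonexpansive multivalued mapping; inertial method; Halpern iteration; counterexample

**MSC:** 47H05; 47H09; 47J25

## 1. Introduction

In what follows, $Y$ is a real two-uniformly convex and uniformly smooth Banach space, $J:Y\to Y^*$ is its normalized duality mapping, and $X\subset Y$ is nonempty, closed, and convex. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
When $\phi(\cdot,x)$ has a unique minimizer on a set $C$, that point is the generalized projection $\Pi_Cx$.

Given $h:X\times X\times X\to\mathbb R$ and $b:X\times X\to\mathbb R$, the generalized mixed variational-like inequality problem asks for $x\in X$ with
$$f(x,y):=h(y,x;x)+b(x,y)-b(x,x)\ge0\qquad\forall y\in X. \tag{1}$$
Given $D:Y\to Y^*$, the variational inequality problem asks for $x\in X$ with
$$\langle y-x,Dx\rangle\ge0\qquad\forall y\in X. \tag{2}$$
We write $\Lambda$ for the set of common solutions of (1) and (2) that are also fixed points of given multivalued mappings $T_1,\dots,T_N$.

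In 1967, Halpern [1] obtained strong convergence by averaging each iterate with a fixed anchor. In 2011, Nilsrakoo and Saejung [2] applied anchoring to relatively nonexpansive mappings in Banach spaces. In 2012, Aoyama, Kimura, and Kohsaka [3] treated sequences of such mappings, and Zegeye and Shahzad [4] treated an equilibrium problem together with finitely many multivalued mappings.

In 2024, Farid and Aldosary [5] proposed the following inertial scheme, started from $p_0,p_1\in X$:
$$
\left\{\begin{aligned}
&t_n=J^{-1}\big(Jp_n+\alpha_n(Jp_n-Jp_{n-1})\big),\\
&q_n=\Pi_XJ^{-1}(Jt_n-\delta_nDt_n),\\
&s_n=\Pi_XJ^{-1}\big(\zeta_nJt_n+(1-\zeta_n)Jq_n\big),\\
&z_n\in X,\quad f(z_n,y)+\tfrac1{\tau_n}\langle y-z_n,Jz_n-Js_n\rangle\ge0\quad\forall y\in X,\\
&p_{n+1}=J^{-1}\Big(\mu_{n,0}Jz_n+\sum_{i=1}^N\mu_{n,i}Jv_{n,i}\Big),\quad v_{n,i}\in T_is_n .
\end{aligned}\right. \tag{3}
$$
The parameters satisfy
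$$\alpha_n,\delta_n,\zeta_n,\mu_{n,j}\in(0,1),\quad\tau_n>0,\quad\sum_{j=0}^N\mu_{n,j}=1,\quad\zeta_n\to0,\quad\sum_n\zeta_n=\infty, \tag{4}$$
and
$$\alpha_n=\min\Big\{\frac{\rho_n}{\|p_n-p_{n-1}\|},\,\rho\Big\},\qquad\rho>0,\quad0<\rho_n<\min\{1,2\zeta_n\}, \tag{5}$$
with $\alpha_n=\rho$ if $p_n=p_{n-1}$. Their Theorem 1 asserts that $p_n\to\Pi_\Lambda p_0$ whenever $\Lambda\neq\emptyset$, under hypotheses on the data recalled in Section 2.

**Question:** Does this assertion have a short, direct proof?

**Answer:** Not as printed, because it is false. The scheme can converge to the wrong point (Example 1), and it can fail to converge even in the plane (Example 2). We therefore prove a corrected statement, Theorem 1, which differs from the printed one in four ways.

1. In the formula for $s_n$, the vector $Jt_n$ is replaced by $Jp_0$.
2. The trifunction $h$ is monotone.
3. The parameters $\delta_n,\tau_n,\mu_{n,j}$ stay away from zero, and $\delta_n$ obeys an upper bound.
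4. The norm in (5) is taken of $Jp_n-Jp_{n-1}$.

Section 4 shows that none of the first three changes can be omitted. The fourth is how the rule is used in the proof in [5, Eq. (18)]. It makes no difference in a Hilbert space, and we do not decide whether it is needed in general. The size restriction $\rho_n<2\zeta_n$ is kept as printed.

The closest correct results known to us are [2–4], which have no inertial term but allow more general spaces. The established argument, given in [3] and attempted in [5], first proves boundedness. It then linearizes the anchor term by an auxiliary inequality and estimates the result twice, the second time along indices supplied by Maingé's lemma [6].

Our simplification is to leave the anchor term in the form $\phi(\kappa,p_0)-\phi(s_n,p_0)$, where $\kappa$ minimizes $\phi(\cdot,p_0)$ on $\Lambda$. This term is automatically bounded above, and $s_n$ lies in a fixed bounded set whenever the term is positive. One weak compactness argument then controls it, without a prior bound on the iterates and without convexity of $\Lambda$. If the inertial term is $o(\zeta_n)$, a scalar recursion finishes the proof. One further step handles inertial terms of order $\zeta_n$.

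Several ingredients are borrowed. Lemma 1 is Minty's classical argument. We recall the treatment of the projected gradient step without the assumption $D\kappa=0$ from Nakajo [7]. Dividing the residual by the anchoring parameter is a device we recall from the Hilbert space literature, for instance [8]; related sequence lemmas appear in [9] and [10, Lemma 3.1]. Tracking the positive part of an inertial increment goes back to Alvarez and Attouch [11].

Section 2 contains the tools, Section 3 the corrected theorem, and Section 4 the counterexamples.

## 2. Preliminaries

The convergence proof quotes only the following standard facts.

**(F1)** The space $Y$ is reflexive, and $J$ is a bijection that is uniformly continuous on bounded sets (see [3, Section 2]).

**(F2)** There is $\gamma>0$ such that $\phi(x,y)\ge\gamma\|x-y\|^2$ for all $x,y\in Y$ [12]. In a Hilbert space we take $\gamma=1$.

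**(F3)** For each $x\in Y$, the point $w=\Pi_Xx$ exists, and $\langle w-y,Jw-Jx\rangle\le0$ for all $y\in X$ [13].

Since $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$, (F2) gives $\gamma\|x-y\|\le\|Jx-Jy\|$. Expanding the definition of $\phi$ gives the three-point identity
$$\phi(\kappa,w)=\phi(\kappa,x)-\phi(w,x)+2\langle w-\kappa,Jw-Jx\rangle. \tag{6}$$

**Definition 1.** For $\sigma>0$, a mapping $D:Y\to Y^*$ is *$\sigma$-inverse strongly monotone* if
$$\langle x-y,Dx-Dy\rangle\ge\sigma\|Dx-Dy\|^2\qquad\forall x,y\in Y.$$
Such a mapping is monotone and Lipschitz continuous.

**Definition 2.** Let $CB(X)$ be the family of nonempty closed bounded subsets of $X$. A mapping $T:X\to CB(X)$ with $F(T):=\{x:x\in Tx\}\ne\emptyset$ is *relatively nonexpansive* if:

(i) $\phi(\kappa,v)\le\phi(\kappa,x)$ whenever $\kappa\in F(T)$, $x\in X$, and $v\in Tx$;

(ii) $x_n\rightharpoonup w$ and $\operatorname{dist}(x_n,Tx_n)\to0$ imply $w\in F(T)$.

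**Assumption 1.** For all $x,y,w\in X$:

(i) $b$ is continuous, $b(x,\cdot)$ is convex, and $b(x,x)-b(x,y)-b(y,x)+b(y,y)\ge0$;

(ii) $h(y,x;\cdot)$ is continuous along segments, $h(\cdot,x;w)$ is convex and lower semicontinuous, and $h(x,y;w)=-h(y,x;w)$.

In [5], the mapping $D$ is $\sigma$-inverse strongly monotone with $\sigma\in(0,1)$, each $T_i$ is relatively nonexpansive, and Assumption 1 holds. One more hypothesis is imposed there:

**(R)** The function $h(y,\cdot\,;y)$ is continuous, and $h(y,x;y)-h(y,x;x)\ge\psi(x,y)$, where $\psi(\cdot,y)$ is lower semicontinuous and $\psi(x,x+\lambda(y-x))/\lambda\to0$ as $\lambda\to0$.

We use monotonicity in place of (R). We call $h$ *monotone* if $h(y,x;y)\ge h(y,x;x)$ for all $x,y\in X$.

**Lemma 1.** *Let Assumption 1 hold and let $h$ be monotone. Then:*

*(a) $f(x,y)+f(y,x)\le0$ for all $x,y\in X$.*

*(b) If $x_n\in X$, $x_n\rightharpoonup w$, and $\liminf_nf(x_n,y)\ge0$ for every $y\in X$, then $w$ solves (1).*

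**Proof.** The $h$-terms in (a) add up to $h(y,x;x)-h(y,x;y)\le0$. The $b$-terms have a nonpositive sum by Assumption 1(i).

For (b), note that $w\in X$ and that $f(y,\cdot)$ is convex and lower semicontinuous. Hence (a) gives $f(y,w)\le\liminf_nf(y,x_n)\le0$ for every $y\in X$. Put $y_\lambda=w+\lambda(y-w)$ with $0<\lambda<1$. By antisymmetry, convexity, and $h(w,w;\cdot)=0$,
$$
\begin{aligned}
0\le-f(y_\lambda,w)&=h(y_\lambda,w;y_\lambda)+b(y_\lambda,y_\lambda)-b(y_\lambda,w)\\
&\le\lambda\big[h(y,w;y_\lambda)+b(y_\lambda,y)-b(y_\lambda,w)\big].
\end{aligned}
$$
Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $f(w,y)\ge0$. $\square$

The lemma also applies to (2) when $D$ is inverse strongly monotone: take $h(y,x;w)=\langle y-x,Dw\rangle$ and $b=0$.

## 3. Main Result

**Theorem 1.** *Let $X$ be a nonempty closed convex subset of a real two-uniformly convex and uniformly smooth Banach space $Y$. Let $h,b$ satisfy Assumption 1, let $D:Y\to Y^*$ be $\sigma$-inverse strongly monotone, and let $T_1,\dots,T_N:X\to CB(X)$ be relatively nonexpansive. Suppose that $\Lambda\ne\emptyset$. Generate $\{p_n\}$ by (3), with its third line replaced by*
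$$s_n=\Pi_XJ^{-1}\big(\zeta_nJp_0+(1-\zeta_n)Jq_n\big). \tag{7}$$
*Assume (4) and the following conditions:*

**(C1)** *$h$ is monotone;*

**(C2)** *$0<\liminf\delta_n\le\limsup\delta_n<2\gamma\sigma$, $\ \liminf\tau_n>0$, and $\liminf_n\mu_{n,j}>0$ for $0\le j\le N$;*

**(C3)** *$\varepsilon_n:=\alpha_n\|Jp_n-Jp_{n-1}\|=O(\zeta_n)$.*

*Then $\{p_n\}$ converges strongly to $\Pi_\Lambda p_0$.*

**Proof.** By Lemma 1(b) and Definition 2(ii), $\Lambda$ is weakly sequentially closed. The function $\phi(\cdot,p_0)$ is coercive and weakly lower semicontinuous, so it has a minimizer $\kappa$ on $\Lambda$. We show that $p_n\to\kappa$, which also proves that the minimizer is unique. Write $V(x)=\phi(\kappa,x)$, $v_{n,0}=z_n$, and
$$R_n=\|q_n-t_n\|^2+\|s_n-q_n\|^2+\|z_n-s_n\|^2+\sum_{j=0}^N\|p_{n+1}-v_{n,j}\|^2 .$$

**Step 1: one descent inequality.** We apply (6) to $q_n,s_n,z_n$, and $p_{n+1}$ in turn. By (F3), the inequality $\langle q_n-\kappa,D\kappa\rangle\ge0$, and Definition 1,
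$$
\begin{aligned}
\langle q_n-\kappa,Jq_n-Jt_n\rangle&\le-\delta_n\langle q_n-\kappa,Dt_n-D\kappa\rangle\\
&\le\delta_n\big(\|q_n-t_n\|\,\|Dt_n-D\kappa\|-\sigma\|Dt_n-D\kappa\|^2\big)\le\frac{\delta_n}{4\sigma}\|q_n-t_n\|^2 .
\end{aligned}
$$
Hence
$$V(q_n)\le V(t_n)-\Big(\gamma-\frac{\delta_n}{2\sigma}\Big)\|q_n-t_n\|^2 .$$

Next take $w=s_n$ in (6), and average over $x=q_n$ and $x=p_0$ with weights $1-\zeta_n$ and $\zeta_n$. The averaged pairing is nonpositive by (F3), so
$$V(s_n)\le(1-\zeta_n)\big[V(q_n)-\phi(s_n,q_n)\big]+\zeta_n\big[V(p_0)-\phi(s_n,p_0)\big].$$

The definition of $z_n$ and Lemma 1(a) give
$$\langle z_n-\kappa,Jz_n-Js_n\rangle\le\tau_nf(z_n,\kappa)\le-\tau_nf(\kappa,z_n)\le0,$$
so $V(z_n)\le V(s_n)-\phi(z_n,s_n)$. Also, $V(v_{n,i})\le V(s_n)$ for $i\ge1$.

Finally take $w=p_{n+1}$ in (6), and average over $x=v_{n,j}$ with weights $\mu_{n,j}$. The pairings cancel, leaving
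$$V(p_{n+1})=\sum_{j=0}^N\mu_{n,j}\big[V(v_{n,j})-\phi(p_{n+1},v_{n,j})\big].$$

Combine these estimates. By (F2), (C2), and $\zeta_n\to0$, there is $m>0$ such that, for all large $n$,
$$V(p_{n+1})\le(1-\zeta_n)V(t_n)+\zeta_ng_n,\qquad g_n:=V(p_0)-\phi(s_n,p_0)-\frac{mR_n}{\zeta_n}. \tag{8}$$

**Step 2: $\limsup g_n\le0$.** Suppose that $g_n\ge\eta>0$ along a subsequence. Along it,
$$\phi(s_n,p_0)\le\phi(\kappa,p_0)-\eta\qquad\text{and}\qquad mR_n\le\zeta_nV(p_0)\to0 .$$
The first inequality bounds $s_n$, so we may assume that $s_n\rightharpoonup w$. By the second, each of $t_n,q_n,z_n,v_{n,i}$ differs from $s_n$ by a vector that tends to zero in norm. In particular, $\operatorname{dist}(s_n,T_is_n)\to0$, so $w\in F(T_i)$ for every $i$.

For each $y\in X$, the definitions of $z_n$ and $q_n$ give
$$f(z_n,y)\ge-\tau_n^{-1}\langle y-z_n,Jz_n-Js_n\rangle,$$
$$\langle y-q_n,Dq_n\rangle\ge\big\langle y-q_n,\;Dq_n-Dt_n-\delta_n^{-1}(Jq_n-Jt_n)\big\rangle .$$
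Both right-hand sides tend to zero, by (F1), (C2), and the Lipschitz continuity of $D$. Lemma 1(b) now shows that $w\in\Lambda$. But weak lower semicontinuity gives $\phi(w,p_0)\le\phi(\kappa,p_0)-\eta$, contrary to the choice of $\kappa$.

**Step 3: the scalar recursion.** Let $u_n=\max\{V(t_n)-V(p_n),0\}$ be the increase caused by inertia. Since $\|Jt_n-Jp_n\|=\varepsilon_n$, (6) and (F2) give
$$u_n\le2\varepsilon_n\|t_n-\kappa\|\le\frac{\zeta_n}2V(t_n)+\frac{2\varepsilon_n^2}{\gamma\zeta_n}. \tag{9}$$
As $1-\zeta_n\le(1-\zeta_n/2)^2$, inequalities (8) and (9) yield
$$V(p_{n+1})\le\Big(1-\frac{\zeta_n}2\Big)V(p_n)+\zeta_n\Big(g_n+\frac{2\varepsilon_n^2}{\gamma\zeta_n^2}\Big).$$
Let $M>\frac4\gamma\limsup(\varepsilon_n/\zeta_n)^2$. By Step 2, for all large $n$,
$$V(p_{n+1})-M\le(1-\zeta_n/2)\big(V(p_n)-M\big).$$
Since $\sum\zeta_n=\infty$, we obtain $\limsup V(p_n)\le M$.

If $\varepsilon_n=o(\zeta_n)$, then $M>0$ is arbitrary and the proof is complete. In general, $\{p_n\}$ is bounded and $\|t_n-p_n\|\le\varepsilon_n/\gamma=O(\zeta_n)$. Hence $u_n=O(\zeta_n)$ by (9).

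**Step 4: inertia of order $\zeta_n$.** Put $d_n=V(t_n)-V(p_{n+1})$. For large $n$, (8) gives
$$d_n\ge\zeta_n\big(V(t_n)-g_n\big)\ge mR_n-\zeta_nV(p_0). \tag{10}$$
Fix $\eta>0$ and let $S=\{n:V(t_n)\ge\eta\}$. By (10) and Step 2, $d_n\ge\eta\zeta_n/2$ for large $n\in S$. Consequently there is $K\ge1$ such that
$$\max\{\zeta_n,u_n,R_n\}\le Kd_n\qquad\text{for all large }n\in S. \tag{11}$$

Two applications of (6) give
$$
\begin{aligned}
V(t_{n+1})-V(p_{n+1})&\le2\alpha_{n+1}\langle t_{n+1}-\kappa,Jp_{n+1}-Jp_n\rangle\\
&\le\alpha_{n+1}\big[V(p_{n+1})-V(p_n)\big]+2\varepsilon_{n+1}\|t_{n+1}-p_n\| .
\end{aligned}
$$
For large $n\in S$, the bracket is at most $u_n-d_n\le(1-1/K)u_n$. Moreover, by (11),
$$\|t_{n+1}-p_n\|\le\|t_{n+1}-p_{n+1}\|+2\sqrt{R_n}+\|t_n-p_n\|=O\big(\zeta_{n+1}+\sqrt{d_n}\big).$$
Thus $\varepsilon_{n+1}\|t_{n+1}-p_n\|=O\big(\sqrt{\zeta_{n+1}}\,(\zeta_{n+1}+d_n)\big)$. Since $0<\alpha_{n+1}<1$ and $\zeta_{n+1}\to0$, it follows that
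$$Ku_{n+1}\le(K-1)u_n+\frac{d_n}2+\frac{\zeta_{n+1}}{4K}\qquad\text{for all large }n\in S. \tag{12}$$

Set $L_n=V(t_n)+(K-1)u_n-\zeta_n/(4K)$. Then $L_n-V(t_n)\to0$, and
$$L_{n+1}\le V(t_n)-d_n+Ku_{n+1}-\frac{\zeta_{n+1}}{4K}.$$
For large $n\in S$, the right-hand side is at most $L_n-\zeta_n/(4K)$, by (11) and (12). For large $n\notin S$, it is at most $2\eta$, by (10). Therefore, eventually,
$$L_{n+1}\le\max\Big\{2\eta,\;L_n-\frac{\zeta_n}{4K}\Big\}.$$
Because $\sum\zeta_n=\infty$, the sequence $L_n$ eventually enters $(-\infty,2\eta]$ and stays there. As $\eta$ was arbitrary, $V(t_n)\to0$. Hence $t_n\to\kappa$, and so $p_n\to\kappa$. $\square$

In a Hilbert space, (5) implies (C3), so the printed inertial rule needs no change.

**Corollary 1.** *Let $Y$ be a Hilbert space, and assume the hypotheses of Theorem 1 with $\gamma=1$ and with (5) in place of (C3). Then the sequence generated by (3) with the correction (7) converges strongly to the point of $\Lambda$ nearest to $p_0$.*

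**Remark 1** (existence of the iterates). The proof applies to any sequence satisfying the scheme. That $z_n$ always exists follows from the theorem of Blum and Oettli [14], in the form stated in [15]. Suppose that $f(x,x)=0$, that $f(x,y)+f(y,x)\le0$, and that $f(x,\cdot)$ is convex and lower semicontinuous. Suppose also that
$$\limsup_{\lambda\downarrow0}f(x_\lambda,y)\le f(x,y),\qquad x_\lambda=x+\lambda(x'-x),$$
for all $x,x',y\in X$. The theorem says that the fourth line of (3) is then solvable for every $s_n\in Y$ and $\tau_n>0$.

Only the last hypothesis remains to be checked. The function $G(r,\lambda)=h(y,x_r;x_\lambda)$ is concave and upper semicontinuous in $r$, and continuous in $\lambda$. For $0<\lambda<r<1$, concavity gives
$$(1-r)G(\lambda,\lambda)\le(1-\lambda)G(r,\lambda)-(r-\lambda)G(1,\lambda).$$
Letting $\lambda\downarrow0$ and then $r\downarrow0$ gives $\limsup_{\lambda\downarrow0}G(\lambda,\lambda)\le G(0,0)$. Since $b$ is continuous, the hypothesis holds.

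## 4. Numerical Examples

All the examples are computed exactly, in Euclidean spaces. Unless stated otherwise, we take
$$N=1,\quad T_1x=\{x\},\quad D=0,\quad h=b=0,\quad\sigma=\delta_n=\tau_n=\mu_{n,0}=\mu_{n,1}=\rho=\tfrac12,$$
$$\zeta_n=\frac1{n+7},\qquad\rho_n=\zeta_n^2,$$
with $\alpha_n$ given by (5). These choices satisfy every hypothesis of [5, Theorem 1], as well as (C1)–(C3). They give $\Lambda=X$ and $p_{n+1}=z_n=s_n$.

**Example 1** (the printed scheme has the wrong limit). Let $X=[-1,1]$, $p_0=0$, and $p_1=1$. In (3) we have $t_1=1+\alpha_1$, so $q_1=s_1=p_2=1$. Every later iterate also equals $1$, whereas $\Pi_\Lambda p_0=0$. The same happens for every admissible choice of parameters.

**Example 2** (the printed scheme need not converge). Let $X$ be the closed unit disc in $\mathbb R^2=\mathbb C$. Put $\theta_n=1/(n+2)$, $p_0=1$, and $p_n=e^{i\theta_n}p_{n-1}$. Since $\theta_n\to0$ and $\sum\theta_n=\infty$, every point of the unit circle is a cluster point of $\{p_n\}$. We show that (3) generates this sequence.

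The bounds $x-x^3/6\le\sin x\le x$ for $x\ge0$ give
$$\sin(\theta_n+\theta_{n+1})-2\sin\theta_{n+1}\ge\frac{\theta_n^2}{1+\theta_n}-\frac43\theta_n^3>0 .$$
Therefore
$$\alpha_n:=\frac{\sin\theta_{n+1}}{\sin(\theta_n+\theta_{n+1})-\sin\theta_{n+1}}\in(0,1).$$
Choose $\rho=1$, $\rho_n=\alpha_n|p_n-p_{n-1}|<\theta_n$, and $\zeta_n=\sqrt{\theta_n}$. Then (4) and (5) hold, and even $\rho_n=o(\zeta_n)$.

By the choice of $\alpha_n$, the number
$$t_n/p_{n+1}=(1+\alpha_n)e^{-i\theta_{n+1}}-\alpha_ne^{-i(\theta_n+\theta_{n+1})}$$
is real and positive. Its modulus is at least $1$ by the triangle inequality. Both projections in (3) therefore return $p_{n+1}$, as required.

These examples reflect two gaps in the proof in [5]. The inequality characterizing $\hat x=\Pi_\Lambda p_0$ involves $Jp_0-J\hat x$, but it is applied there to $Jt_n-J\hat x$. Also, the additive term $\zeta_n(1-\zeta_n)$ in [5, Eq. (23)] is not small compared with the contraction coefficient $\zeta_n^2$.

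**Example 3** (anchoring alone is not enough). Use the corrected step (7) on $X=[-1,1]$. In each case below, the hypotheses of [5] hold and $\Pi_\Lambda p_0=0$. Exactly one requirement in (C1)–(C2) fails.

*(a) Monotonicity.* Let $h(y,x;w)=-(y-x)w$, which satisfies (R) with $\psi(x,y)=-(x-y)^2$. Then $\Lambda=\{-1,0,1\}$ and $z_n=\Pi_X(2s_n)$. Take $p_0=p_1=1/4$. If $p_n\ge1/4$, then $t_n,q_n,s_n\ge1/6$ and $z_n\ge1/3$, so $p_{n+1}\ge1/4$. Hence $p_n\not\to0$.

*(b) The upper bound on $\delta_n$.* Let $Dx=4x$, $\sigma=1/4$, $\delta_n=3/4$, and $p_0=p_1=1$. Then $\Lambda=\{0\}$ and $q_n=\Pi_X(-2t_n)$. If $|p_n|\ge3/4$, then $|q_n|=1$, so $|p_{n+1}|\ge1-2\zeta_n\ge3/4$. Hence $p_n\not\to0$.

*(c) The lower bounds.* Take $p_0=p_1=1$ and make one of the following changes, keeping $\mu_{n,0}+\mu_{n,1}=1$:

- $Dx=x$ and $\delta_n=\zeta_n^2$;
- $h(y,x;w)=(y-x)w$, so that $z_n=s_n/(1+\tau_n)$, and either $\tau_n=\zeta_n^2$ or $\mu_{n,0}=\zeta_n^2$;
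- $T_1x=\{0\}$ and $\mu_{n,1}=\zeta_n^2$.

In each case $\Lambda=\{0\}$, $|q_n-p_n|\le3\zeta_n^2$, and $|p_{n+1}-s_n|\le\zeta_n^2$. It follows that
$$(n+7)|p_{n+1}-1|\le(n+6)|p_n-1|+\frac4{n+7}.$$
Thus $|p_n-1|=O(n^{-1}\log n)$, and $p_n\to1\notin\Lambda$.

## 5. Conclusions

Theorem 1 of [5] is false as printed. Its conclusion holds once the scheme is anchored at $p_0$, the trifunction is monotone, the parameters satisfy (C2), and the inertial term is $O(\zeta_n)$ in the dual norm. The proof consists of one descent inequality, one weak compactness argument, and scalar estimates. We leave open whether the primal norm in (5) would suffice for the corrected scheme when $J$ is not Lipschitz continuous.
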